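# On shared information as the overlap of regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magri defined the information that several sources share about a finite target by minimizing over descriptors, which are chains of coarsenings of the target. We derive the properties of this measure from one representation: a descriptor assigns a set to each source, and shared information is the smallest overlap of these sets. The Williams–Beer axioms, the identity property and the combined secret sharing property then take a few lines each. So does the non-negativity of the decomposition for a fixed descriptor. Two of the original claims are false: additivity, and the Blackwell property of multiple information for four or more variables. We give counterexamples and prove restricted versions of both.

## 1 Introduction

This paper gives a simpler proof of Magri's results [1] on three problems. *Problem one* is to split the information that several sources carry about a target into non-negative parts. *Problem two* is to measure the information that the sources share about the target. *Problem three* is to extend mutual information to any number of variables. The central result of [1] is a list of properties of its solution to problem two. We take that list as the main theorem (Theorem 2).

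Hu [2] and Yeung [3] represented random variables by sets, so that Shannon's quantities become values of a measure. With three or more variables this measure can be negative, and the sets cannot always be drawn with their true sizes.

Williams and Beer [4] gave axioms for shared information and obtained the atoms of a partial information diagram by inversion on a lattice. Later work added further requirements, including the identity property [5] and the combined secret sharing property [6]; see [7] for a survey. Magri's measure meets both. His arguments treat the properties separately. They import the lattice calculation of [4] (see also [8]), pass through a dual optimization problem, and evaluate particular descriptors term by term.

We first construct, for each descriptor, a diagram of actual sets in which shared information is the size of an intersection. Reading off its cells settles problem one. Set inclusion and two elementary bounds settle problem two, and problem three follows.

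The list in [1] cannot be proved as printed, because the measure is not additive. The Blackwell property claimed for multiple information also fails from four variables on. We disprove these two statements and prove what remains of them. The numerical examples and interpretive remarks of [1] are not treated. The proofs use only the chain rule and the data processing inequality, and no result of [1].

### 1.1 Notation and conventions

Alphabets are finite and logarithms are to base two. The target is $Y$, and a *source* is any variable jointly distributed with $Y$. For a tuple $(Y_1,\dots,Y_m)$ we write $Y_{>j}=(Y_{j+1},\dots,Y_m)$.

We write $A\sqsubseteq B$ if $A$ is a *garbling* of $B$, meaning that $p(a\mid y)=\sum_b\kappa(a\mid b)\,p(b\mid y)$ for some channel $\kappa$. This holds in particular when $A$ is a function of $B$.

## 2 Regions attached to a descriptor of the target

A *descriptor* $\mathcal Y$ is a chain $Y=Y^0\to Y^1\to\dots\to Y^L$ in which each variable is a function of the preceding one and $Y^L$ is constant. Its *nodes* are the pairs $v=(\ell,y^\ell)$ with $\ell\ge1$ and $p(y^\ell)>0$. A source $A$ gives the node $v$ the weight

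$$w_A(v)=p(y^\ell)\,I(A;Y^{\ell-1}\mid y^\ell).$$

Magri's shared information and its dual, the union information, are

$$I_\cap(A_1{:}\dots{:}A_K;\mathcal Y)=\sum_v\min_k w_{A_k}(v),\qquad I_\cap(A_1{:}\dots{:}A_K;Y)=\min_{\mathcal Y}I_\cap(A_1{:}\dots{:}A_K;\mathcal Y),$$

$$I_\cup(A_1{:}\dots{:}A_K;\mathcal Y)=\sum_v\max_k w_{A_k}(v),\qquad I_\cup(A_1{:}\dots{:}A_K;Y)=\max_{\mathcal Y}I_\cup(A_1{:}\dots{:}A_K;\mathcal Y).$$

Only the partitions that the $Y^\ell$ induce on the outcomes of $Y$ matter, and a step that merges no outcomes has zero weights. Hence the extrema range over finitely many values, and $Y$ may be replaced by any variable in bijection with it.

Place a half-line over each node, and define the *region* of $A$ by

$$E_A=\{(v,t):0\le t<w_A(v)\}.$$

We write $|E|$ for the total length of a set $E$.

**Lemma 1 (Regions).** *For every descriptor:*

- (a) $|E_A|=I(A;Y)$.
- (b) *If $A\sqsubseteq B$, then $E_A\subseteq E_B$.*
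- (c) $I_\cap(A_1{:}\dots{:}A_K;\mathcal Y)=\big|\bigcap_kE_{A_k}\big|$ *and* $I_\cup(A_1{:}\dots{:}A_K;\mathcal Y)=\big|\bigcup_kE_{A_k}\big|$.

Thus changing the descriptor moves the regions but preserves their sizes and the inclusions in (b). Every exact value needed below comes from these facts and the following bounds.

**Lemma 2 (Two bounds).** *For any two sources,*

$$I_\cap(A{:}B;Y)\ \ge\ I(A;Y)+I(B;Y)-I(A,B;Y)\ =\ I(A;B)-I(A;B\mid Y).\tag{L}$$

*If $Y$ is in bijection with $(Y_1,\dots,Y_m)$, then*

$$I_\cap(A_1{:}\dots{:}A_K;Y)\ \le\ \sum_{j=1}^m\min_kI(A_k;Y_j\mid Y_{>j}).\tag{U}$$

Both lemmas are proved in Appendix A.1.

## 3 Problem one: the cells of the diagram

Let $X=\{X_1,\dots,X_N\}$, and take the sources to be the nonempty subsets of $X$. Consider the nonempty antichains of sources, ordered as in [4]: $\alpha\preceq\beta$ if every member of $\beta$ contains a member of $\alpha$. Write $\alpha^-$ for the set of antichains covered by $\alpha$. The *PI-function* $\mu$ of a descriptor is determined recursively by

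$$I_\cap(\beta;\mathcal Y)=\sum_{\alpha\preceq\beta}\mu(\alpha;\mathcal Y).\tag{1}$$

**Theorem 1 (Non-negative decomposition).** *For every $N$, every descriptor $\mathcal Y$ and every antichain $\alpha$,*

$$\mu(\alpha;\mathcal Y)=I_\cap(\alpha;\mathcal Y)-\sum_v\max_{\beta\in\alpha^-}\min_{B\in\beta}w_B(v)\ \ge\ 0,$$

*where an empty maximum is zero.*

The proof, in Appendix A.2, identifies $\mu(\alpha;\mathcal Y)$ with the length of a cell of the diagram.

## 4 Problem two: the smallest overlap

In a *combination of perfect secret sharing schemes* [6] with secrets $S_1,\dots,S_m$, each source $A$ is either authorized or unauthorized for each $S_j$. If it is authorized, $S_j$ is a function of $A$. If it is not, $S_j$ is independent of $(A,(S_i)_{i\ne j})$.

**Theorem 2 (Main theorem).** *For finite alphabets and any number of sources, $I_\cap(\,\cdot\,;Y)$ has the following properties.*

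1. Williams–Beer axioms. *It is non-negative and symmetric in the sources, equals $I(A;Y)$ for a single source $A$, and does not increase when a source is added.*
2. Marginals. *It depends only on the distributions $P(A_k,Y)$.*
3. Blackwell property. *Adding a source $B$ leaves it unchanged if $A_k\sqsubseteq B$ for some source $A_k$ already present.*
4. Identity property. *If $B$ is a function of $Y$, then $I_\cap(A{:}B;Y)=I(A;B)$. In particular,*
$$I_\cap(X_1{:}X_2;X_1,X_2)=I_\cap(X_1{:}X_2;X_1)=I(X_1;X_2).$$
5. Combined secret sharing property. *In a combination of perfect secret sharing schemes,*
$$I_\cap(A_1{:}\dots{:}A_K;S_1,\dots,S_m)=H(S),$$
*where $S$ is the tuple of secrets for which all the $A_k$ are authorized.*
6. Local positivity for two sources. *For $N=2$, the PI-function of $I_\cap(\,\cdot\,;Y)$ is non-negative.*
7. Duality. *$I_\cup(\,\cdot\,;Y)$ is symmetric and equals $I(A;Y)$ for a single source. Adding a source does not decrease it, and adding a garbling of a source already present does not change it. For a fixed descriptor, $I_\cap$ and $I_\cup$ obey inclusion–exclusion. For two sources,*
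$$I_\cap(A{:}B;Y)+I_\cup(A{:}B;Y)=I(A;Y)+I(B;Y).$$
8. Refinement. *Inserting a variable into a descriptor does not increase $I_\cap(\,\cdot\,;\mathcal Y)$. Hence $Y\to\mathrm{const}$ gives the largest value, and the minimum is attained by a descriptor whose maps are at most two-to-one.*

*Properties 1–3 also hold for each fixed descriptor.*

The proof is in Appendix A.3. Property 3 corrects a misprint in [1], where the added source is a function of an existing one rather than the reverse. The printed version fails when a constant source is added. Like the theorem in [1], property 3 asserts only one direction of the Blackwell property of [9]. Property 6 cannot extend to three sources, by the impossibility theorem of [10].

The remaining claim of [1] about this measure is additivity. It has to be replaced by the following statement.

**Proposition 1 (Subadditivity).** *If $(A_1,A_2,Y)$ is independent of $(\hat A_1,\hat A_2,\hat Y)$, then*

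$$I_\cap\big((A_1,\hat A_1){:}(A_2,\hat A_2);Y,\hat Y\big)\le I_\cap(A_1{:}A_2;Y)+I_\cap(\hat A_1{:}\hat A_2;\hat Y).$$

*Equality holds if both systems attain (L). In general the inequality can be strict.*

The additivity argument in [1] treats (L) as an equality for all distributions. This is not so: for the exclusive-or of two independent fair bits, the right side of (L) is $-1$. Proposition 1 is proved in Appendix A.5.

## 5 Problem three: the sources as their own target

Magri's *multiple information* is

$$M(X_1;\dots;X_N)=I_\cap(X_1{:}\dots{:}X_N;X),\qquad X=(X_1,\dots,X_N).$$

**Theorem 3 (Multiple information).** *For finite alphabets, $M$ has the following properties.*

1. Non-negativity and symmetry. *$M\ge0$, and $M$ is invariant under permutations of the variables.*
2. Self-information. *$M(X_1)=H(X_1)$ and $M(X_1;X_2)=I(X_1;X_2)$.*
3. Monotonicity. *$M(X_1;\dots;X_N)\le M(X_1;\dots;X_{N-1})$.*
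4. Shannon property. *$M=0$ if some two of the variables are independent. For every $N\ge3$, $M$ can also vanish when no two are independent.*
5. Blackwell property, restricted. *If $X_n$ is a function of $X_{n+1}$ for every $n<N$, then $M=H(X_1)$. If $N\in\{2,3\}$ and $X_{N-1}$ is a function of $X_N$, then equality holds in property 3.*

The first part of property 5 is the Markov chain statement of [1], with the deterministic meaning given in the accompanying figure there. It is false for general Markov chains, as two independent bits show. The second part is asserted in [1] for all $N$, but our restriction is necessary.

**Proposition 2.** *For every $N\ge4$ there are variables such that $X_{N-1}$ is a function of $X_N$ and*

$$M(X_1;\dots;X_N)=0<M(X_1;\dots;X_{N-1}).$$

The proofs are in Appendices A.4 and A.5.

## 6 Discussion

The simplification comes from proving Lemma 1 once. The axioms, the Blackwell property, inclusion–exclusion and the lower bounds all become facts about sets. The identity property no longer needs the union measure, its optimization, or the maximum–minimums identity. One chain-rule bound replaces the separate evaluations of descriptors for identity and secret sharing. The Shannon property becomes a consequence of monotonicity, under a weaker hypothesis than in [1].

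Several ingredients are borrowed. The descriptor behind (U) is Magri's canonical descriptor, and (L) is the usual co-information bound, which is implicit in his proof of the identity property. The lower bound for secret sharing follows [1, 6]. Finn and Lizier [11] treated minima and maxima of information contents as intersections and unions. Labelling an atom by the sources that have access to it is the viewpoint of [12].

Slicing a minimum into level sets is the classical layer-cake device. It is used in [13] to obtain the atoms of minimum mutual information and, by mixing, those of the Williams–Beer measure. Our proof of Theorem 1 is that argument applied to node weights, and we claim no novelty for it. What we add is the use of the same regions for the minimized measure and for multiple information, together with the two counterexamples.

The counterexamples have a common cause. Adjoining an independent coin to the target creates new descriptors, and these can reduce the overlap. This distinguishes Magri's measure from the non-additive measures of shared information studied in [14], which are superadditive.

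## A Supporting proofs and counterexamples

### A.1 The regions and the two bounds

**Proof of Lemma 1.** (a) Since $Y^\ell$ is a function of $Y^{\ell-1}$, the weights at level $\ell$ add up to

$$I(A;Y^{\ell-1}\mid Y^\ell)=I(A;Y^{\ell-1})-I(A;Y^\ell).$$

The sum over $\ell$ telescopes to $I(A;Y)$.

(b) The weights $w_A$ depend only on $P(A,Y)$, so we may suppose that $A$ is generated from $B$ by the channel $\kappa$. Then $Y^{\ell-1}\to B\to A$ is a Markov chain given $y^\ell$, and data processing gives $w_A\le w_B$.

(c) The intersection of the intervals $[0,w_k)$ is $[0,\min_kw_k)$, and their union is $[0,\max_kw_k)$. ∎

**Proof of Lemma 2.** For every descriptor, $E_A$ and $E_B$ lie in $E_{(A,B)}$. Their overlap is therefore at least $|E_A|+|E_B|-|E_{(A,B)}|$, which gives the inequality in (L). The equality in (L) is the chain rule.

For (U), take $Y^j=Y_{>j}$. For each $k$, the contribution of level $j$ is at most the total weight of $A_k$ at that level, which is $I(A_k;Y_j\mid Y_{>j})$. ∎

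### A.2 Proof of Theorem 1

Label each point $z\in E_X$ with the antichain $\alpha(z)$ of minimal sources whose regions contain $z$. By Lemma 1(b), $z\in E_B$ exactly when $B$ contains a member of $\alpha(z)$. Hence

$$E_\beta:=\bigcap_{B\in\beta}E_B=\{z\in E_X:\alpha(z)\preceq\beta\}.$$

The lengths of the cells $\{z:\alpha(z)=\alpha\}$ therefore solve (1). So they are the values of $\mu$, and they are non-negative.

The cell of $\alpha$ is $E_\alpha$ with its subset $\bigcup_{\beta\in\alpha^-}E_\beta$ removed. Over the node $v$, that subset is an interval of length $\max_{\beta\in\alpha^-}\min_{B\in\beta}w_B(v)$. This gives the formula. ∎

### A.3 Proof of Theorem 2

*Properties 1–3.* Fix a descriptor. The intersection $\bigcap_kE_{A_k}$ depends only on the distributions $P(A_k,Y)$, and not on their order. For one source its length is $I(A;Y)$. Intersecting with a further region cannot enlarge it, and changes nothing if that region contains some $E_{A_k}$. Now minimize over descriptors.

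*Property 4.* Since $B$ is a function of $Y$, we have $I(A;B\mid Y)=0$, and $Y$ is in bijection with $(Y,B)$. So (L) and (U) give

$$I(A;B)\ \le\ I_\cap(A{:}B;Y)\ \le\ I(B;Y\mid B)+I(A;B)\ =\ I(A;B).$$

*Property 5.* Let $Y=(S_1,\dots,S_m)$, numbered so that $S=S_{>r}$. Since $S$ is a function of each $A_k$, every $E_{A_k}$ contains $E_S$. So for every descriptor the overlap is at least $I(S;Y)=H(S)$.

For the reverse inequality, apply (U). Each term with $j\le r$ vanishes, because some $A_k$ is unauthorized for $S_j$. The other terms add up to at most $\sum_{j>r}H(S_j\mid S_{>j})=H(S)$.

*Property 6.* Put $R=I_\cap(X_1{:}X_2;Y)$. The four atoms are

$$R,\qquad I(X_1;Y)-R,\qquad I(X_2;Y)-R,\qquad R-I(X_1;Y)-I(X_2;Y)+I(X_1,X_2;Y).$$

The first three are non-negative by property 1, and the last by (L).

*Property 7.* Repeat the proof of properties 1–3 with unions and a maximum. Inclusion–exclusion holds for lengths of sets. For two sources it reads

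$$|E_A\cap E_B|+|E_A\cup E_B|=I(A;Y)+I(B;Y).$$

The right side does not depend on the descriptor, so the smallest intersection occurs together with the largest union.

*Property 8.* Insert $Y^*$ between $Y^{\ell-1}$ and $Y^\ell$. By the chain rule, each weight at level $\ell$ splits into weights of the new descriptor:

$$w_A(\ell,y^\ell)=p(y^\ell)\,I(A;Y^*\mid y^\ell)+\sum_{y^*\mapsto y^\ell}p(y^*)\,I(A;Y^{\ell-1}\mid y^*).$$

A sum of minima is at most the minimum of the sums, so the shared information does not increase. Finally, every descriptor refines $Y\to\mathrm{const}$, and every step can be factored into steps that each merge two outcomes. ∎

### A.4 Proof of Theorem 3

*Properties 1 and 2.* These are special cases of Theorem 2(1) and 2(4).

*Property 3.* Let $X'=(X_1,\dots,X_{N-1})$. Put the step $X\to X'$ in front of a minimizing descriptor of $X'$. The region of $X_1$ is empty over the new nodes, because $X_1$ is a function of $X'$. So the overlap of the first $N-1$ regions is still $M(X_1;\dots;X_{N-1})$, and intersecting with $E_{X_N}$ cannot enlarge it.

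*Property 4.* Properties 1–3 give $0\le M\le I(X_i;X_j)$ for all $i\ne j$, which proves the first statement. For the second, take independent fair bits $B_1,\dots,B_N$, and let $X_n$ consist of all of them except $B_n$. Any two variables have mutual information $N-2>0$. But $I(X_j;B_j\mid B_{>j})=0$ for every $j$, so (U) gives $M=0$.

*Property 5.* In a deterministic chain, Theorem 2(3) removes $X_2,\dots,X_N$ from the sources and leaves $I(X_1;X)=H(X_1)$. This also covers the case $N=2$ of the second statement. For $N=3$, Theorem 2(3) and 2(4) give

$$M(X_1;X_2;X_3)=I_\cap(X_1{:}X_2;X)=I(X_1;X_2)=M(X_1;X_2).\qquad∎$$

### A.5 The two claims that fail

Nothing above depends on this subsection.

**Proof of Proposition 1.** Choose a minimizing descriptor for each system. Apply the first to the first coordinate of $(Y,\hat Y)$, and then the second to the second coordinate. By independence, each node $v$ of the first descriptor appears once for each $\hat y$, with weight $p(\hat y)\,w_{A_k}(v)$ for the source $(A_k,\hat A_k)$. The nodes of the second descriptor keep their weights $w_{\hat A_k}$. The value of the combined descriptor is thus the sum of the two minima, which proves the inequality.

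The right side of (L) is additive over independent systems. So equality holds when both systems attain (L).

For strictness, let $Y,Z,\hat Y$ be independent fair bits. Put

$$A_1=YZ,\qquad A_2=(1-Y)Z,$$

and let $\hat A_1,\hat A_2$ be constant. By symmetry, $I(A_1;Y)$ and $I(A_2;Y)$ have a common value $c$. A binary target has only the descriptor $Y\to\mathrm{const}$, up to trivial steps. The two systems therefore have shared information $c$ and $0$.

Now let $Q=Y\hat Y$, and apply (U) to the pair $((Y,\hat Y),Q)$:

$$I_\cap(A_1{:}A_2;Y,\hat Y)\le I(A_2;Y,\hat Y\mid Q)+I(A_1;Q)=c-I(A_2;Q)+I(A_1;Q).$$

We have $H(A_1)=H(A_2)$. The nonzero probabilities of $(A_2,Q)$ are $\frac14,\frac14,\frac12$, and those of $(A_1,Q)$ are $\frac18,\frac18,\frac18,\frac58$. The bound therefore equals

$$c+H(A_2,Q)-H(A_1,Q)=c+\tfrac32-\big(3-\tfrac58\log5\big)=c-\tfrac18\log\tfrac{4096}{3125}<c.\qquad∎$$

**Proof of Proposition 2.** Let $T$ be uniform on $\{1,2,3\}$, and let $C$ be an independent fair bit. For $k=1,2,3$, let $X_k$ be the indicator of $T=k$. Put $X_n=X_3$ for $3<n<N$, and $X_N=(X_3,C)$.

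The tuple $(X_1,\dots,X_{N-1})$ is in bijection with $T$. The last nontrivial step of any descriptor of $T$ maps a nonconstant function $F$ of $T$ to a constant, and contributes $\min_kI(X_k;F)$. For each $k\in\{1,2,3\}$, some value of $F$ rules out $T=k$, so $I(X_k;F)>0$. Hence $M(X_1;\dots;X_{N-1})>0$.

The full tuple $X$ is in bijection with $(T,C)$. Define $Q=T$ if $T\ne1$, and $Q=2+C$ if $T=1$. The descriptor $X\to Q\to\mathrm{const}$ has three nodes, and at each of them one source has weight zero:

- At the node $Q=2$, the source $X_3$ is constant.
- At the node $Q=3$, the source $X_2$ is constant.
- At the last node, $I(X_1;Q)=0$, because $Q$ is uniform on $\{2,3\}$ given either value of $X_1$.

Hence $M(X_1;\dots;X_N)=0$. ∎
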